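# Nearly Tight Memory and Time Bounds for Integer-Order Matrix-Based Rényi's Entropy with Nonnegative Kernels on Sliding Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*— Matrix-based Rényi's entropy (MBRE) measures the information in a set of samples through the spectrum of their kernel matrix, and it is used to monitor sequential data over sliding windows. Existing sequential estimators keep all $n$ samples of a window and multiply by its $n\times n$ kernel matrix. We show that, at integer orders, almost all of the window can be discarded. Fix an integer $\alpha\ge2$ and any positive semidefinite kernel with nonnegative values; every infinitely divisible kernel qualifies. We give a one-pass algorithm that reports the entropy of each window to additive error $\epsilon$ with high probability. It stores $\tilde O(n^{1-2/\alpha}/\epsilon^2)$ samples and numbers, and spends $\tilde O(n^{1-2/\alpha}/\epsilon^4)$ amortized operations and kernel evaluations per sample. The kernel is a black box, and nothing is assumed about dimension, conditioning, or stationarity. For small constant $\epsilon$, both bounds are optimal up to logarithmic factors. Integrality is essential for this class of kernels: at any noninteger order and for any $\eta>0$, a sufficiently small constant additive error requires $\Omega(n^{1-\eta})$ bits.**

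***Index Terms*— Data streams, frequency moments, matrix-based Rényi's entropy (MBRE), Schatten norms, sliding windows.**

## I. Introduction

Matrix-based Rényi's entropy [1] replaces the probabilities in Rényi's formula by the eigenvalues of a normalized kernel matrix, so it needs no density estimate. Dong, Gong, Chen, and Li [2] studied its evaluation on sliding windows, with real-time monitoring as the goal. They combined static randomized estimators [3] with dynamic trace estimation [4] to reduce the number of matrix-vector products. Sharper bounds for dynamic trace estimation appear in [5], [6]. All of these methods need the whole window, and a single product involves $n^2$ kernel values. This leaves open how much a monitor must remember and compute when it is not restricted to matrix-vector products.

One special case is well understood. For the equality kernel $\kappa(x,y)=\mathbf 1[x=y]$, the trace of $K^\alpha$ is the $\alpha$th frequency moment. For $\alpha\ge2$, its streaming complexity is $n^{1-2/\alpha}$ up to logarithmic factors [7]–[10]. Those algorithms rely on the samples falling into classes that can be hashed or counted. A general kernel has no such classes, and $\operatorname{tr}K^\alpha$ depends on cycles of $\alpha$ samples that may be weakly similar and far apart in time.

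Several intermediate cases have been studied. For the linear kernel, the problem is to estimate a Schatten norm in a row-order stream. There, order two takes $\tilde O(\epsilon^{-2})$ words [12]. Integer order $\alpha$ takes $\tilde O(n^{1-1/\lceil\alpha/2\rceil})$ words at constant accuracy when the data matrix has $O(1)$ nonzeros in every row and column [11]. These bounds extend to sliding windows [13]. For the Gaussian kernel in fixed dimension, Zhang [14] estimates moments of the row sums of $K$ in one pass. The first such moment gives the entropy of order two, but the higher ones are not spectral quantities. For similarity functions that need not be positive semidefinite, related one-pass problems require linear space; see the discussion in [15].

We show that the frequency-moment exponent remains correct for the entire class of kernels on which MBRE was defined. Our contributions are as follows.

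1) For every fixed integer $\alpha\ge2$ and every nonnegative positive semidefinite kernel, we track MBRE to constant additive error with $\tilde O(n^{1-2/\alpha})$ stored samples and $\tilde O(n^{1-2/\alpha})$ amortized time per sample. Both are polylogarithmic at $\alpha=2$. Both are $\tilde O(n^{1/3})$ at $\alpha=3$, the order used for fault detection in [2].
2) We develop two tools for this purpose. The first is a rule for forgetting samples whose noise is small in every direction of the feature covariance, although no feature is ever computed. The second turns $\operatorname{tr}K^\alpha$ into a cycle count in a sparse random graph that can be built online.
3) Standard reductions show that both costs are optimal up to logarithmic factors. They also show that no fixed exponent below one suffices for all constant additive errors at a noninteger order.

## II. Preliminaries

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)>0$. We call it *nonnegative* if $\kappa(x,y)\ge0$ for all $x,y$. Infinitely divisible kernels, such as the Gaussian and Laplacian kernels, are nonnegative by definition [16]. Polynomial kernels of even degree are nonnegative as well. For samples $x_1,x_2,\ldots$, put

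$$K_{ij}=\frac{\kappa(x_i,x_j)}{\sqrt{\kappa(x_i,x_i)\kappa(x_j,x_j)}}\in[0,1],$$

and let $K_I$ be the principal submatrix on an index set $I$.

*Definition 1 [1]:* For $\alpha>0$ and $\alpha\ne1$, the MBRE of the samples in $I$ is

$$S_\alpha(I)=\frac1{1-\alpha}\ln\operatorname{tr}\big[(K_I/|I|)^\alpha\big].$$

We write $\|\cdot\|_p$ for the Schatten $p$-norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. Set

$$T(I)=\operatorname{tr}K_I^\alpha,\qquad \nu(I)=T(I)^{1/\alpha},\qquad F(I)=\sum_{i,j\in I}K_{ij}^2.$$

Choose unit vectors $\phi_i$ with $K_{ij}=\phi_i^\top\phi_j$. For $\alpha\ge2$, the quantities $\nu(I)$ and $\sqrt{F(I)}$ are norms of $\sum_{i\in I}\phi_i\phi_i^\top$, so both are monotone and subadditive in $I$. Also, $F$ is superadditive on disjoint sets, and $1\le\nu(I)\le|I|$ for nonempty $I$. For $|I|\le2n$, Hölder's inequality gives

$$F(I)\le R\,\nu(I)^2,\qquad R=(2n)^{1-2/\alpha}.\tag{1}$$

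*Problem 1 (One-Pass Sequential Entropy Estimation):* Let $\epsilon,\delta\in(0,1)$. Samples arrive one at a time, and $W_t=[t-n+1,t]$. After receiving $x_t$, for $t\ge n$, output $\tilde S_t$ such that

$$\mathbb P\big[|\tilde S_t-S_\alpha(W_t)|>\epsilon\big]\le\delta.$$

The sequence is arbitrary but does not depend on the algorithm's random choices. The algorithm may store samples and evaluate $\kappa$ on samples it holds. A discarded sample is lost. An arithmetic operation, a biased coin flip, or a kernel evaluation costs one unit of time. Constants may depend on $\alpha$, and $\tilde O$ hides powers of $L=\ln(4n/(\epsilon\delta))$.

The additive guarantee implies the relative guarantee of [2] on every window with $S_\alpha\ge1$.

## III. Approximating Integer-Order MBRE in Sublinear Memory

Fix an integer $\alpha\ge2$ and a nonnegative kernel. Uniform subsampling cannot reach our target. A group of $n^{1/\alpha}$ equal samples can change the entropy by a constant, and a uniform subsample of size $o(n^{1-1/\alpha})$ usually misses it.

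In Sections III-A and III-B, we consider a segment $x_1,\ldots,x_m$ with $m\le2n$. We are given a power of two $\Lambda\in[8,16n]$, called the *scale*, with the promise

$$\nu([1,m])\le\Lambda.\tag{2}$$

The algorithms need not know $m$. Put $M=\lceil c_0RL^2\rceil$ for a large constant $c_0$. The symbols $\lfloor\cdot\rfloor_2$ and $\lceil\cdot\rceil_2$ denote rounding down and up to an integer power of two.

### A. Retention Probabilities

While a sample $x_i$ is held, we can maintain its *forward mass*

$$f_i(t)=\sum_{j=i}^tK_{ij}^2\ \ge1.$$

A pilot sample compares this mass with the masses of younger samples.

**Algorithm 1** Pilot Sample (step $t$)

1. Insert $x_t$ with an independent $g_t\in\{1,2,4,\ldots\}$, where $\mathbb P[g_t\ge2^k]=2^{-k}$.
2. Give each held sample $x_i$ the priority $g_if_i(t)$.
3. Scan $i=t,t-1,\ldots$, visiting only held samples. For any index $i\le t$, let $\theta_i(t)$ be the $M$th largest priority among the samples $j>i$ that survive this scan, or $0$ if there are fewer than $M$. A held sample $x_i$ survives if $g_if_i(t)\ge2\theta_i(t)$ and is discarded otherwise.

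For every $i\le t$, whether or not $x_i$ is held, define

$$\pi_i(t)=\Big\lfloor\min\Big\{1,\ \min_{i\le s\le t}\frac{f_i(s)}{2\theta_i(s)}\Big\}\Big\rfloor_2,$$

where division by zero gives $\infty$. This number is nonincreasing in $t$. Any procedure that has held $x_i$ since its arrival can maintain it by consulting the pilot.

*Lemma 1:* Assume (2). With probability at least $1-\delta/2$, the following hold for all $t\le m$.

- (a) The pilot holds $O(ML)$ samples, and $\sum_{i\le t}\pi_i(t)=O(ML)$.
- (b) $\pi_i(t)\ge\Lambda^{-2}$ for all $i\le t$.
- (c) $K_{[1,t]}\circ K_{[1,t]}\preceq c_1\Lambda^2\operatorname{diag}(\pi_1(t),\ldots,\pi_t(t))$ for a constant $c_1$.

*Remark 1:* Part (c) says that $\sum_i(\phi_i^\top X\phi_i)^2/\pi_i(t)\le c_1\Lambda^2\|X\|_2^2$ for every matrix $X$. Sampling with these probabilities therefore perturbs the feature covariance by $O(\Lambda)$ in any fixed direction. The rule draws on priority sampling [17] and on the sample-and-hold algorithm of [9], in which counters compete only with counters of similar age. The new point is the matrix inequality (c).

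### B. Estimation by Cycle Counting

The expansion

$$T(I)=\sum_{i_1,\ldots,i_\alpha\in I}K_{i_1i_2}K_{i_2i_3}\cdots K_{i_\alpha i_1}$$

underlies earlier moment estimators [12], [18], [19]. Keeping samples independently with probabilities $\pi_i$ would rarely preserve a whole cycle in a small, tight cluster. We therefore let each stored sample raise the inclusion probabilities of later samples similar to it. Since the future value of $\pi_i(t)$ is unknown when $x_i$ arrives, we prepare for all of its possible values.

An *item* is a triple $a=(i_a,r_a,p_a)$ consisting of an index, a *role* $r_a\in\mathbb Z_\alpha$, and a *level* $p_a\in\{1,\frac12,\ldots,\Lambda^{-2}\}$. Each sample has $H=\alpha(1+2\log_2\Lambda)$ items. At time $t\ge i_a$, the item is *alive* if $p_a\le\pi_{i_a}(t)$ and *active* if $p_a=\pi_{i_a}(t)$. Order the items by index, breaking ties in a fixed way, and denote this order by $\prec$. Write $K_{ab}=K_{i_ai_b}$.

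**Algorithm 2** Random Cycle Graph (step $t$)

1. Update $f_i(t)$ and $\pi_i(t)$ for the stored items. Delete those no longer alive, together with their arcs.
2. For each item $a$ of index $t$, in order, compute
$$z_a=\Lambda^{-2}\sum_{b\prec a,\ b\text{ alive}}w_bK_{ab}^2,\qquad q_a=\min\{1,\lceil p_a+z_a\rceil_2\}.$$
With probability $q_a$, store $a$ with weight $w_a=1/q_a$. Otherwise set $w_a=0$ and store nothing.
3. For each newly formed ordered pair $(a,b)$ of stored items with $r_b=r_a+1$, draw the arc $a\to b$ independently with probability
$$B_{ab}=\sqrt{w_aw_b}\,K_{ab}/\Lambda.$$

The choice of $q_a$ ensures that $B_{ab}\le1$. To see this, let $b\prec a$ be stored together, so that $b$ was alive when $a$ arrived. If $q_a<1$, then $1/w_a\ge z_a\ge w_bK_{ab}^2/\Lambda^2$. If $q_a=1$, then $w_aw_b\le1/p_b\le\Lambda^2$.

For $I\subseteq[1,t]$, let $Z_t(I)$ be $\Lambda^\alpha$ times the number of directed cycles of length $\alpha$ whose items are all active and have indices in $I$. Such a cycle contains exactly one item of each role.

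*Lemma 2:* Assume (2), and condition on a pilot satisfying (a)–(c) of Lemma 1. For all $t\le m$ and $I\subseteq[1,t]$,

$$\mathbb E\,Z_t(I)=T(I),\qquad \mathbb E\,Z_t(I)^2=O(\Lambda^{2\alpha}).$$

The graph turns out to have only $\tilde O(R)$ vertices and arcs in expectation. Averaging independent copies gives the following.

*Lemma 3:* There is a procedure, called a *tracker*, that stores $\tilde O(R/\epsilon^2)$ samples and numbers and takes $\tilde O(R/\epsilon^4)$ amortized time per sample. Under (2), with probability at least $1-\delta$, it reports both $T([1,t])$ and $T([1,t]\cap W_t)$ to additive error $\epsilon\Lambda^\alpha$ at all times $t\le m$.

### C. Sliding Windows

We remove the promise by restarting trackers at every scale, in the manner of smooth histograms [20], [21]. Every window lies in a block $[kn+1,kn+2n]$, and at most two such blocks overlap. It therefore suffices to process each block separately.

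**Algorithm 3** Sequential Integer-Order MBRE on One Block

1. Set $\epsilon'=16^{-\alpha}\epsilon/2$. For each power of two $\Lambda\in[8,16n]$, open a *piece* and start a tracker with scale $\Lambda$ and accuracy $\epsilon'$.
2. Feed each arriving $x_t$ to all running trackers.
3. If $t\ge n$, take a tracker of smallest scale among those whose input contains $W_t$. With its estimate $\tilde T$ of $T(W_t)$, output $\tilde S_t=\ln(\tilde T/n^\alpha)/(1-\alpha)$.
4. At each scale, check whether the newest tracker's estimate for its entire input is at least $(\Lambda/4)^\alpha$. If so, close the current piece and stop the older tracker of that scale, if any. Then open a new piece and start a new tracker at time $t+1$.

*Theorem 1:* For every fixed integer $\alpha\ge2$ and every nonnegative positive semidefinite kernel, Algorithm 3 solves Problem 1. It stores

$$\tilde O\big(n^{1-2/\alpha}/\epsilon^2\big)$$

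samples and numbers. Its amortized time per sample, including kernel evaluations and the computation of every output, is

$$\tilde O\big(n^{1-2/\alpha}/\epsilon^4\big).$$

*Remark 2:* Products of nonnegative kernels are nonnegative kernels. The same bounds therefore hold for the matrix-based joint entropy, conditional entropy, and mutual information of two sequences [1], at integer orders $\alpha\ge2$.

*Remark 3:* The proof uses $R$ only through (1). Since $S_2\ge S_\alpha$, we have $F(I)/\nu(I)^2\le e^{(1-2/\alpha)S_\alpha(I)}$. If all intervals of length at most $2n$ are known to have entropy at most $\ln V$, then $V^{1-2/\alpha}$ can replace $n^{1-2/\alpha}$ in Theorem 1.

*Remark 4:* Consider a matrix with $n$ nonnegative rows of equal norm and $O(1)$ nonzeros per row. For even $p\ge4$, Theorem 1 estimates its Schatten $p$-norm to constant accuracy in $\tilde O(n^{1-4/p})$ words. For $p\equiv2\pmod4$, the one-pass exponent in [11] is $1-4/(p+2)$. That result allows signs and unequal row norms, but also requires sparse columns.

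## IV. Lower Bounds

The lower bounds adapt known hard instances. The first shows that the equality kernel, which is infinitely divisible, is already a worst case up to logarithmic factors.

*Theorem 2:* Let $\alpha>2$, $\delta=1/3$, and $\epsilon<\ln2/(2\alpha-2)$. Consider any algorithm for Problem 1 with the equality kernel.

1) It needs $\Omega(n^{1-2/\alpha})$ bits of memory, even when the samples are integers in $[1,2n]$. The same bound holds for the Gaussian kernel on the real line.
2) If it accesses samples only through the kernel, then on some sequence it needs $\Omega(n^{1-2/\alpha})$ expected amortized evaluations per sample, whatever its memory.

For relative error $\epsilon<(1-2/\alpha)/4$ in place of additive error, both bounds hold with exponent $1-2/\alpha-4\epsilon$.

*Remark 5:* At $\alpha=2$, the costs in Theorem 1 are already polylogarithmic for constant $\epsilon$. For the equality kernel on $[1,2n]$, the samples, masses, weights, and counts stored by our algorithm have $O(L)$ bits each, as do the priorities with high probability. The upper and lower bounds thus match in bits, up to logarithmic factors.

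*Theorem 3:* Let $\alpha>0$ be a noninteger, and let $\eta>0$. There is an $\epsilon>0$ such that, for infinitely many $n$, Problem 1 with $\delta=1/3$ requires $\Omega(n^{1-\eta})$ bits. This holds for the linear kernel on $0/1$ vectors with two nonzero entries. If $\alpha<1$, it also holds for the Gaussian kernel on those vectors.

*Remark 6:* The linear-kernel statement is essentially the Schatten-norm bound of [11], [23], which builds on [22]. We include a short proof that also covers the Gaussian case. The linear kernel used here is nonnegative but not infinitely divisible.

## V. Conclusion

For integer $\alpha\ge2$, nonnegative kernels, and small constant additive error, the memory and the time per sample needed to track MBRE are both $n^{1-2/\alpha}$ up to logarithmic factors. The results are theoretical: we have not optimized the constants or logarithmic factors, and we report no experiments. Our bounds do not settle signed kernels, noninteger orders above one for infinitely divisible kernels, or the best dependence of the running time on $\epsilon$.

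## Appendix

### A. Proof of Lemma 1

*Step 1: Size.* Outside an event of probability $\delta/6$, every $g_i$ is at most $12n/\delta$, so all priorities lie in $[1,24n^2/\delta]$. During a scan, the threshold never decreases. It is at least $1$ after $M$ survivors, and it at least doubles with every $M$ further survivors. Hence there are $O(ML)$ survivors.

Fix $t$, and let $X_i$ indicate that the pilot holds $x_i$ after step $t$. This happens exactly when $g_i\ge2\theta_i(s)/f_i(s)$ for all $s\in[i,t]$. The thresholds $\theta_i(s)$ depend only on $g_{i+1},\ldots,g_t$, so

$$\mathbb E[X_i\mid g_{i+1},\ldots,g_t]=\pi_i(t).$$

A Bernoulli variable $X$ with mean $\pi$ satisfies $\mathbb Ee^{-X}\le e^{-\pi/2}$. Revealing $g_t,g_{t-1},\ldots$ in turn gives $\mathbb E\exp\sum_i(\pi_i(t)/2-X_i)\le1$. By Markov's inequality and a union bound,

$$\sum_i\pi_i(t)\le2\sum_iX_i+2\ln(12n/\delta)$$

for all $t$, outside an event of probability $\delta/6$. This proves (a).

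*Step 2: Thresholds.* Fix $i\le s$, and put $y=2F([i,s])/M$. The events $g_jf_j(s)\ge y$, for $i<j\le s$, are independent. Their probabilities sum to at most $\sum_jf_j(s)/y\le M/2$. By Chernoff's bound, fewer than $M$ of them occur, except with probability $e^{-M/6}$. Outside an event of probability $4n^2e^{-M/6}\le\delta/6$, we therefore have $\theta_i(s)\le2F([i,s])/M$ for all $i\le s$.

The rest of the proof is deterministic. Fix $t$, write $\pi_i=\pi_i(t)$, and let $D=\{i\le t:\pi_i<1\}$. Each $i\in D$ has a time $s_i\in[i,t]$ with

$$\pi_i\ge\frac{Mf_i(s_i)}{8F([i,s_i])}.\tag{3}$$

By (1) and (2), $F([1,t])\le R\Lambda^2$. Since $f_i\ge1$ and $M\ge8R$, part (b) follows.

*Step 3: Indicator vectors.* Write $\pi(U)=\sum_{i\in U}\pi_i$. We claim that

$$F(U)\le O(\Lambda^2/L)\,\pi(U)\qquad\text{for every }U\subseteq D.\tag{4}$$

Split $U$ into the $O(L)$ classes $U_k=\{i\in U:2^k\le F([i,s_i])<2^{k+1}\}$. For a fixed $k$, cut $[1,t]$ from left to right, ending an interval as soon as its $F$-value reaches $2^k$. By superadditivity, at most $R\Lambda^2/2^k$ intervals are completed.

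The unfinished remainder contains no index of $U_k$, because its $F$-value is below $2^k$. If $i\in U_k$ lies in a completed interval $J$, then $s_i\ge\max J$, because $J$ without its last index also has $F$-value below $2^k$. Thus $f_i(s_i)$ includes $K_{ij}^2$ for all $j\ge i$ in $J$, and (3) yields

$$F(U_k\cap J)\le2\sum_{i\in U_k\cap J}f_i(s_i)\le\frac{32\cdot2^k}{M}\,\pi(U_k\cap J).$$

Subadditivity of $\sqrt F$ and the Cauchy–Schwarz inequality over the completed intervals give

$$F(U_k)\le\frac{32R\Lambda^2}{M}\,\pi(U_k).$$

Applying the same two inequalities over the $O(L)$ classes proves (4).

*Step 4: Arbitrary vectors.* Let $Q=K_{[1,t]}\circ K_{[1,t]}$. Its entries are nonnegative, so it suffices to bound $v^\top Qv$ for $v\ge0$. First suppose that $v$ is supported on $D$ and that $\sum_i\pi_iv_i^2=1$. Put $\mu(u)=\pi(\{i:v_i>u\})$. The triangle inequality and (4) give

$$\sqrt{v^\top Qv}=\Big\|\int_0^\infty\sum_{i:v_i>u}\phi_i\phi_i^\top\,du\Big\|_2\le O(\Lambda/\sqrt L)\int_0^\infty\sqrt{\mu(u)}\,du.$$

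We have $\mu\le2n$ and $\int_0^\infty u\mu(u)\,du=1/2$. By (b), $\mu$ vanishes beyond $\Lambda$. Splitting the integral at $u_0=(2n)^{-1/2}$,

$$\int_0^\infty\sqrt{\mu(u)}\,du\le1+\Big(\frac12\int_{u_0}^{\Lambda}\frac{du}u\Big)^{1/2}=O(\sqrt L).$$

So $v^\top Qv=O(\Lambda^2)$.

If $v\ge0$ is supported outside $D$, then $K_{ij}^2\le K_{ij}$ gives $v^\top Qv\le\Lambda\sum_iv_i^2=\Lambda\sum_i\pi_iv_i^2$. Splitting a general $v$ into these two parts loses a factor of at most two. This proves (c). ∎

### B. Proof of Lemma 2

In the analysis, an item keeps its weight after deletion. Given the pilot, the sets of alive and active items are deterministic. Each $w_a$ has conditional mean one given all earlier weights. Consequently,

$$\mathbb E\prod_{a\in\mathcal A}w_a=1\quad\text{for every fixed set }\mathcal A\text{ of items},\qquad w_a\le1/p_a.\tag{5}$$

Write $K=K_I$ and $\pi_i=\pi_i(t)$. By Lemma 1(b), each index has exactly one active item per role. A tuple $\mathbf i\in I^\alpha$ thus specifies a potential cycle on distinct items $a_1,\ldots,a_\alpha$, even when indices repeat. Given the weights, this cycle is present with probability

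$$\Lambda^{-\alpha}\prod_rw_{a_r}K_{i_ri_{r+1}}.$$

By (5), $\mathbb EZ_t(I)=T(I)$.

*Pairs of cycles.* For tuples $\mathbf i,\mathbf j$, let $S=\{r:i_r=j_r\}$. The two cycles share the arc leaving role $r$ exactly when $r,r+1\in S$. Let $s$ be the number of shared arcs. For $r\in S$, put

$$e_r=\mathbf 1[r-1\notin S]+\mathbf 1[r+1\notin S].$$

In the union of the two cycles, the shared item of role $r$ has degree $2+e_r$, and every unshared item has degree two. In the product of the arc probabilities, each weight is raised to half the degree of its item. For a shared item, $w^{1+e_r/2}\le w\,\pi_{i_r}^{-e_r/2}$. Hence (5) gives

$$\Lambda^{2\alpha}\,\mathbb P[\text{both cycles are present}]\le\Lambda^s\prod_{r\in S}\pi_{i_r}^{-e_r/2}\prod_{a\to b\text{ in the union}}K_{ab}.\tag{6}$$

Pairs with $S=\emptyset$ contribute at most $T(I)^2\le\Lambda^{2\alpha}$ to the second moment.

Now fix $S\ne\emptyset$. Let $\ell_1,\ldots,\ell_k$ be the cyclic gaps between consecutive elements of $S$, so that $\sum_h\ell_h=\alpha$. Define matrices indexed by $I$:

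$$N_1=\Lambda K,\qquad (N_\ell)_{uv}=\frac{\big((K^\ell)_{uv}\big)^2}{\sqrt{\pi_u\pi_v}}\quad(\ell\ge2).$$

Sum the right side of (6) over all pairs with this $S$. All terms are nonnegative, so we may drop the constraints $i_r\ne j_r$ for $r\notin S$. A gap of length one carries a single shared arc and contributes an entry of $N_1$. A longer gap carries two separately summed paths and contributes an entry of $N_\ell$. By Hölder's inequality for Schatten norms, the sum is at most

$$\operatorname{tr}(N_{\ell_1}\cdots N_{\ell_k})\le\prod_h\|N_{\ell_h}\|_{\alpha/\ell_h}.\tag{7}$$

*The norms.* We show that $\|N_\ell\|_{\alpha/\ell}=O(\Lambda^{2\ell})$. For $\ell=1$, this follows from (2). For $\ell\ge2$, put

$$C=\sum_{i\in I}\phi_i\phi_i^\top,\qquad X=C^{\ell-1},\qquad\gamma=\alpha/\ell\ge1.$$

Let $\Psi$ have columns $\pi_i^{-1/2}\phi_i\otimes\phi_i$ for $i\in I$. Since $(K^\ell)_{uv}=\phi_u^\top X\phi_v$, we have $N_\ell=\Psi^\top(X\otimes X)\Psi$. Lemma 1(c) gives $\|\Psi\|^2\le\beta:=c_1\Lambda^2$.

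For $Y\succeq0$ and a vector $v$ with $v^\top v\le\beta$, Jensen's inequality gives $(v^\top Yv)^\gamma\le\beta^{\gamma-1}v^\top Y^\gamma v$. Apply this with $Y=X\otimes X$ and $v=\Psi e$, and sum over an orthonormal eigenbasis $\{e\}$ of $N_\ell$:

$$\begin{aligned}\operatorname{tr}N_\ell^\gamma&\le\beta^{\gamma-1}\operatorname{tr}\big[\Psi^\top(X^\gamma\otimes X^\gamma)\Psi\big]\\&=\beta^{\gamma-1}\sum_{i\in I}\frac{(\phi_i^\top X^\gamma\phi_i)^2}{\pi_i}\\&=\beta^{\gamma-1}\big\|\Psi^\top\operatorname{vec}(X^\gamma)\big\|^2\le\beta^\gamma\operatorname{tr}X^{2\gamma}.\end{aligned}$$

Because $2\gamma(\ell-1)\ge\alpha$, it follows that

$$\|N_\ell\|_\gamma\le\beta\,\|C\|_{2\gamma(\ell-1)}^{2(\ell-1)}\le\beta\,\nu(I)^{2(\ell-1)}\le c_1\Lambda^{2\ell}.$$

Thus (7) is $O(\Lambda^{2\alpha})$. Summing over the $2^\alpha$ choices of $S$ completes the proof. ∎

### C. Proof of Lemma 3

*Construction.* Run one pilot and $O(L)$ groups, each consisting of $G=O(\epsilon^{-2})$ copies of Algorithm 2. The copies are independent given the pilot. For each of the two required intervals, average $Z_t$ within each group and report the median over the groups.

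Divide time into *epochs* of $M$ steps. At the start of an epoch, erase all arcs and redraw them with fresh coins. Lemma 2 is unaffected, since the arcs remain independent with the same probabilities given the weights.

Give each group a budget $\mathcal B=\tilde O(GM)$. If its number of stored items exceeds $\mathcal B$, stop the group permanently. If its number of arcs exceeds $\mathcal B$, suspend its arcs and counts until the next epoch, while continuing to sample items. A stopped or suspended group reports zero. Abort the tracker if the pilot exceeds the size in Lemma 1(a). The memory bound then holds by construction.

Condition on a pilot satisfying (a)–(c). We bound the probability of exceeding the budget by analyzing the process without budgets.

*Items.* By (1), (2), and (5), each copy satisfies

$$\mathbb E\sum_az_a\le\Lambda^{-2}H^2F([1,m])\le H^2R,\tag{8}$$

where the sum runs over all items. Realize the storage decision as $V_a\le q_a$ with independent uniform variables $V_a$. Call a stored item a *seed* if $V_a\le2p_a$.

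Since $q_a\le2p_a+2z_a$, the expected number of nonseeds that a group ever stores is at most $2GH^2R$. By Markov's inequality, this number is at most $\mathcal B/2$ with probability $0.99$.

At a fixed time $t$, the number of alive seeds in a group is bounded by a sum of independent indicators with mean at most $4\alpha G\sum_i\pi_i(t)=O(GML)$. By Chernoff's bound and a union bound over $t\le2n$, it stays below $\mathcal B/2$ with probability $0.99$. Hence a group is stopped with probability at most $0.02$.

*Arcs.* Fix a copy and an epoch, and let $\mathcal I$ be the deterministic set of items alive at some time in that epoch. Lemma 1(a) and the length of the epoch give $\sum_{a\in\mathcal I}p_a=O(ML)$. With (8), this yields

$$\bar q:=\mathbb E\sum_{a\in\mathcal I}q_a=\tilde O(M).$$

For $a\in\mathcal I$, put $Y_a=\sum_{b\in\mathcal I,\,b\prec a}K_{ab}\sqrt{w_b}$. The conditional mean of $\sqrt{w_a}$ given the earlier weights is $\sqrt{q_a}$. Each ordered pair receives at most one coin during the epoch, so the expected number of arcs drawn is at most

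$$\frac2\Lambda\,\mathbb E\sum_{a\in\mathcal I}\sqrt{q_a}\,Y_a\le\frac2\Lambda\Big(\bar q\;\mathbb E\sum_{a\in\mathcal I}Y_a^2\Big)^{1/2}.\tag{9}$$

Write $\sqrt{w_b}=\sqrt{q_b}+\xi_b$. The $\xi_b$ are martingale differences with $\mathbb E\xi_b^2\le\mathbb Ew_b=1$. The matrix $\hat K=(K_{ab})_{a,b\in\mathcal I}$ repeats each sample at most $H$ times, so $\|\hat K\|\le H\Lambda$ and $\|\hat K\|_2^2\le H^2R\Lambda^2$.

In the part of $Y_a$ involving $\sqrt{q_b}$, nonnegativity lets us drop the restriction $b\prec a$. In the other part, the $\xi_b$ are orthogonal. Therefore

$$\mathbb E\sum_{a\in\mathcal I}Y_a^2\le2\|\hat K\|^2\bar q+2\|\hat K\|_2^2=\tilde O(\Lambda^2M),$$

and (9) is $\tilde O(M)$. By Markov's inequality, a group is suspended in a given epoch with probability at most $0.01$.

*Accuracy.* Fix a time and one of the two intervals. By Lemma 2 and Chebyshev's inequality, a group's average without budgets has error at most $\epsilon\Lambda^\alpha$ with probability $0.9$. Its actual report is thus accurate with probability at least $0.87$. The median fails with probability at most $\delta/(8n)$. A union bound over the at most $4n$ reports, together with Lemma 1, proves the accuracy claim.

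*Time.* Updating the pilot, evaluating the kernel against stored samples, and computing $f_i$, $\pi_i$, $z_a$, and the new arcs take $\tilde O(\mathcal B)$ time per step.

The two cycle counts are maintained one vertex at a time. The cycles through a vertex are the closed walks of length $\alpha$ from it in the counted subgraph. They can be counted by $\alpha$ passes over the arcs, in $O(\mathcal B)$ time. Since $\pi_i(t)$ is nonincreasing, each item enters and leaves each counted subgraph at most once. A group therefore makes $O(GH)$ amortized updates per step.

Redrawing the arcs and recounting the cycles costs $O(\mathcal B^2)$ per group after every $M$ steps. The total amortized time is $\tilde O(G\mathcal B+\mathcal B^2/M)=\tilde O(R/\epsilon^4)$. ∎

### D. Proof of Theorem 1

At most two trackers per scale run at any time, so Lemma 3 gives the resource bounds.

A block starts $O(n\log n)$ trackers. Give each one fresh randomness and failure probability $\delta/O(n\log n)$. Conditional on its starting time, apply Lemma 3 to the longest segment of the block that starts there and satisfies (2). With probability at least $1-\delta$, every tracker is accurate for as long as its input satisfies (2). Assume this event.

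We verify (2) by induction on time. Suppose all estimates before time $t$ are accurate, and consider a piece as it stands at time $t$. With its last sample removed, it is either empty or was not closed in Step 4. Its $T$-value is then at most

$$(4^{-\alpha}+\epsilon')\Lambda^\alpha\le(\Lambda/3)^\alpha.$$

By subadditivity, the whole piece has $\nu\le\Lambda/3+1\le\Lambda/2$. A tracker sees at most two pieces, so (2) holds at time $t$. This completes the induction.

A closed piece has $T\ge(4^{-\alpha}-\epsilon')\Lambda^\alpha>(\Lambda/8)^\alpha$. If $\Lambda\ge8\nu(W_t)$, monotonicity shows that no closed piece of scale $\Lambda$ lies inside $W_t$. The oldest running tracker of that scale started either with the block or with a closed piece. Its input must therefore contain $W_t$.

Step 3 consequently selects a scale $\Lambda<16\nu(W_t)$, and

$$|\tilde T-T(W_t)|\le\epsilon'\Lambda^\alpha\le\frac\epsilon2\,T(W_t).$$

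Taking logarithms gives $|\tilde S_t-S_\alpha(W_t)|\le\epsilon/(\alpha-1)\le\epsilon$. ∎

### E. Proof of Theorem 2

*Lemma 4 [10]:* Suppose that $k$ players hold subsets of $[1,u]$. The sets are either pairwise disjoint, or share one element common to all and are otherwise disjoint. Distinguishing the two cases with probability $2/3$ requires $\Omega(u/k)$ bits of communication in total.

*Proof of Theorem 2:* Let $k=\lceil(2n)^{1/\alpha}\rceil$. A window of distinct symbols has $T=n$, whereas a window containing $k$ equal symbols has $T\ge2n$. Their entropies differ by at least $\ln2/(\alpha-1)$, so the algorithm distinguishes them.

For part 1, we use the reduction of [7] with $u=\lfloor n/2\rfloor$. The players feed their sets to the algorithm in turn, passing on its state and the number of samples so far. The last player pads the sequence to length $n$ with distinct symbols larger than $u$. With $b$ bits of memory, this protocol communicates $k(b+O(\log n))$ bits. Lemma 4 gives $b=\Omega(n/k^2)=\Omega(n^{1-2/\alpha})$.

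For the Gaussian kernel, place consecutive symbols $n$ bandwidths apart. This changes the kernel matrix by at most $ne^{-n^2/2}$ in operator norm, and changes $T$ by $o(1)$.

For part 2, run the algorithm on distinct samples. Fix a window $W$, and let $Q_W$ count its evaluations on pairs inside $W$. Now make a uniformly random $k$-subset of $W$ identical, keeping the algorithm's random choices fixed. The run changes with probability at most $(k/n)^2\,\mathbb EQ_W$. Correctness requires this probability to be at least $1/3$, so $\mathbb EQ_W\ge n^2/(3k^2)$. Summing over disjoint windows gives $\Omega(n/k^2)$ evaluations per sample.

For relative error, take $k=\lceil n^{1/\alpha+2\epsilon}\rceil$ instead. The two entropies are then $\ln n$ and at most $(1-2\epsilon)\ln n$. They remain distinguishable because $(1+\epsilon)(1-2\epsilon)<1-\epsilon$. ∎

### F. Proof of Theorem 3

*Lemma 5 [22]:* Fix an even $h\ge2$, and let $u$ be a multiple of $2h$. Alice holds $y\in\{0,1\}^u$. Bob holds a partition of $[1,u]$ into sets $E$ of size $h$, with a bit $c_E$ for each set. The bits $c_E\oplus\bigoplus_{i\in E}y_i$ are promised to be all zero or all one. Deciding which, with probability $2/3$ and one message from Alice to Bob, requires $\Omega(u^{1-1/h})$ bits.

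*Proof of Theorem 3:* Choose an even $h>\max\{\alpha,1/\eta\}$. Build a graph on vertices $s_i^b,t_i^b$, for $i\le u$ and $b\in\{0,1\}$. Alice joins $s_i^b$ to $t_i^{b\oplus y_i}$. For each $E=\{i_1,\ldots,i_h\}$, Bob joins $t_{i_j}^b$ to $s_{i_{j+1}}^b$ for $j<h$, and joins $t_{i_h}^b$ to $s_{i_1}^{b\oplus c_E}$.

The graph has $n=4u$ edges. It is a union of cycles of a common length $\ell$, where $\ell=2h$ in one case of the promise and $\ell=4h$ in the other. Use the incidence vectors of the edges as samples, with Alice's first.

For the linear kernel, $K=I+P$, where $P$ is the transition matrix of the simple random walk on a union of $\ell$-cycles. Let $\rho_j(\ell)$ be the probability that a sum of $j$ independent random signs is divisible by $\ell$. The binomial series converges absolutely on $[-1,1]$ for $\alpha>0$, so for $0<c\le1$,

$$\frac1n\operatorname{tr}(I+cP)^\alpha=\sum_{j\ge0}\binom\alpha jc^j\rho_j(\ell).\tag{10}$$

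The difference $\rho_j(2h)-\rho_j(4h)$ is nonnegative. It vanishes unless $j$ is even and at least $2h$, and it is positive at $j=2h$. Since $\alpha$ is a noninteger smaller than $2h$, the coefficients $\binom\alpha j$ for even $j\ge2h$ are nonzero and share one sign.

Thus (10) takes different positive values in the two cases, and neither value depends on $n$. With $c=1$, the two entropies differ by a positive constant. An algorithm with sufficiently small $\epsilon$ therefore solves the problem in Lemma 5, and needs $\Omega(n^{1-1/h})$ bits.

For the Gaussian kernel $e^{-\|x-x'\|^2/2}$, put $\tau=e^{-1}$. Then

$$K=\tau^2\mathbf 1\mathbf 1^\top+(1-\tau^2)(I+cP),\qquad c=\frac{2\tau}{1+\tau}.$$

Since $\mathbf 1$ is an eigenvector of $P$, the first term changes only one eigenvalue. It changes $\operatorname{tr}K^\alpha$ by $O(n^\alpha)$, which is $o(n)$ for $\alpha<1$. The same argument therefore applies. ∎
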